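# The Decision Robust Efficient Set of a Smooth Multiobjective Problem under Small Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision robust efficiency is a solution concept for multiobjective problems whose solutions are realized only up to an error. We ask how large the set of decision robust efficient solutions is when the errors lie in a small convex body $\varepsilon Z$. We consider $C^2$ problems with $n$ variables and $2\le k\le n$ objectives. First, we magnify this set by $1/\varepsilon$ at a regular solution, i.e., at a nondegenerate strictly efficient solution in the interior of the feasible set. The limit is a cylinder whose cross-section is the efficient set of an explicit convex problem. Second, we characterize when a whole ball of radius proportional to $\varepsilon$ around a regular solution is decision robust efficient. For box perturbations and $k\ge3$ this always happens. For Euclidean perturbations, Kalman's rank condition on the Hessian and the gradients is sufficient, and for $k=2$ it is also necessary. Third, we treat strongly convex problems whose efficient set lies in the interior of the feasible set. For Euclidean perturbations and the componentwise order, the decision robust efficient set has volume $(\Gamma+o(1))\varepsilon^{n-k+1}$. We compute $\Gamma$ and show that it is positive for an open and dense set of these problems.

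## 1 Introduction

A computed solution of an optimization problem can often be put into practice only within some tolerance. For problems with several objectives, Eichfelder, Krüger and Schöbel [EKS16] model this by a perturbation set and compare two solutions through the sets of all their possible outcomes. The solutions that are undominated in this comparison are called *decision robust efficient*. The concept builds on the minmax robustness of [EIS14].

The shape of the solution set without uncertainty is well understood. Under nondegeneracy assumptions, the efficient set of a smooth problem with $k$ objectives is locally a manifold of dimension $k-1$, see [Hil01] and [HHI+20]. Much less is known about its robust counterpart. In [EKS16] it is shown that the two sets agree on the decision robust feasible set for linear objectives, and that decision robust efficient solutions are approximately efficient for Lipschitz objectives. An example there shows that neither set has to contain the other. An algorithm is given in [ENR20], and scalarizations are characterized in [BF17]. Shrinking uncertainty sets are studied for a single objective in [LP09] and [Pan10]. To our knowledge, neither the limit shape nor the size of the decision robust efficient set has been determined.

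In this work, we ask whether small decision uncertainty thins out the efficient set, displaces it, or thickens it. One might expect a robustness requirement to select among the efficient solutions. We show that for Euclidean perturbations the opposite happens at every regular solution satisfying a generic rank condition. The solution is kept, and a full $n$-dimensional neighborhood becomes decision robust efficient with it.

In Section 2, we define regular solutions and a limit problem. Section 3 shows that this problem describes the decision robust efficient set near a regular solution, without any convexity of the objectives. In Section 4, we analyze the limit problem for boxes and Euclidean balls and derive the volume formula for strongly convex objectives. Section 5 draws consequences for solution approaches in the literature. An example is worked out in Appendix A.

## 2 Decision Robust Efficiency and the Limit Problem

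We consider the problem
$$(\mathcal P)\qquad \min_{x\in\Omega}f(x)$$
with respect to a closed convex pointed solid cone $K\subseteq\mathbb R^k$. The following assumptions hold throughout the paper.

- We have $2\le k\le n$, the set $\Omega\subseteq\mathbb R^n$ is compact, and $f\colon\mathbb R^n\to\mathbb R^k$ is of class $C^2$.
- The set $Z\subseteq\mathbb R^n$ is compact and convex, has nonempty interior, and contains $0$.

Norms are Euclidean and $\mathbb B$ is the closed unit ball. We write $\operatorname{ri}$ and $\operatorname{rb}$ for the relative interior and the relative boundary, and $g'(u;d)$ for one-sided directional derivatives. For $\varepsilon>0$ let
$$X_\varepsilon:=\{x\mid x+\varepsilon Z\subseteq\Omega\},\qquad f_{\varepsilon Z}(x):=f(x+\varepsilon Z).$$

**Definition 1** ([EKS16])**.** *A point $x\in X_\varepsilon$ is* decision robust [weakly/·/strictly] efficient *if no $y\in X_\varepsilon\setminus\{x\}$ satisfies*
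$$f_{\varepsilon Z}(y)\subseteq f_{\varepsilon Z}(x)-[\operatorname{int}K\,/\,K\setminus\{0\}\,/\,K].$$
*The sets of these points are denoted by $E^w_\varepsilon\supseteq E_\varepsilon\supseteq E^s_\varepsilon$.*

### 2.1 Regular Solutions

Fix $e\in\operatorname{int}K$ and let $\Lambda:=\{\mu\in K^*\mid\mu^\top e=1\}$, where $K^*$ is the dual cone. This set of weights is compact, convex and of dimension $k-1$, and $\operatorname{ri}\Lambda\subseteq\operatorname{int}K^*$. For a given point $p$ we put
$$A:=Df(p),\quad N:=\ker A,\quad H_\mu:=\sum_{i=1}^k\mu_i\nabla^2f_i(p),\quad Z_t:=\{z\in Z\mid Az=t\}.$$

**Definition 2.** *A point $p\in\operatorname{int}\Omega$ is* regular *if it is strictly efficient, i.e., no $y\in\Omega\setminus\{p\}$ satisfies $f(y)\in f(p)-K$, and if*

*(R1) $\operatorname{rank}A=k-1$ and $A^\top\lambda=0$ for some $\lambda\in\operatorname{ri}\Lambda$,*

*(R2) $H:=H_\lambda$ is positive definite on $N$,*

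*(R3) $Z_t$ is a singleton for every $t\in\operatorname{rb}(AZ)$.*

Conditions (R1) and (R2) are the usual first and second order nondegeneracy conditions. Condition (R3) is known in convex geometry as sharpness of the shadow boundary. It always holds if $Z$ is strictly convex, because $Z_t$ lies in a proper exposed face of $Z$ for $t\in\operatorname{rb}(AZ)$. Boxes are discussed in Section 4.1.

Let $p$ be regular. Then $\lambda$ is the only element of $\Lambda$ with $A^\top\lambda=0$, and
$$\operatorname{range}A=\lambda^\perp,\qquad\lambda^\perp\cap K=\{0\}.\tag{1}$$
Let $F(\mu):=\operatorname{argmax}_{z\in Z}\mu^\top Az$. If $\mu\in\Lambda\setminus\{\lambda\}$, then $z\mapsto\mu^\top Az$ is not constant on $Z$. For such $\mu$ we therefore have
$$Z_{Az}=\{z\}\ \text{ for }z\in F(\mu),\qquad F(\theta\mu+(1-\theta)\lambda)=F(\mu)\ \text{ for }\theta>0.\tag{2}$$
We denote the orthogonal projection onto $N$ by $P$ and put $T:=\ker(PH)$. By (R2), $\mathbb R^n=T\oplus N$. Finally, let
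$$q(u):=\tfrac12D^2f(p)(u,u)\in\mathbb R^k,\qquad h(u):=\lambda^\top q(u)=\tfrac12u^\top Hu.$$

### 2.2 The Limit Problem

An outcome set $f_{\varepsilon Z}(p+\varepsilon u)$ has extent of order $\varepsilon$ along $\lambda^\perp$, but thickness of order $\varepsilon^2$. To compare two such sets, we have to compare their heights over each $t\in AZ$ and the positions of their rims. This leads to two types of objectives. For the second type, let
$$\Sigma:=\{(\mu,z)\mid\mu\in\operatorname{rb}\Lambda,\ z\in F(\mu)\},$$
$$M:=\big\{m\in N\ \big|\ (\lambda,m)\in\operatorname{conv}\{(\mu,PH_\mu z)\mid(\mu,z)\in\Sigma\}\big\}.$$
The set $\Sigma$ is compact, and $M$ is nonempty, compact and convex.

**Definition 3.** *Let $p$ be regular, and let $\mathcal G$ be the family of functions*
$$\varphi_t(u):=\max_{z\in Z_t}h(u+z)\quad(t\in AZ),\qquad\psi_m(u):=h(u)+m^\top u\quad(m\in M).$$
*The* limit set *$D$ consists of all $u\in\mathbb R^n$ for which no $d\in N\setminus\{0\}$ satisfies $g(u+d)\le g(u)$ for all $g\in\mathcal G$. Its* cross-section *is $C:=D\cap N$.*

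The functions $g-h$, $g\in\mathcal G$, are convex and have a common Lipschitz constant $L$. Thus $C$ is the efficient set of a family of strongly convex functions on $N$. We write $D_p$, $C_p$, $T_p$, $N_p$ when $p$ varies.

**Lemma 4.** *Let $p$ be regular.*

*(a) We have $u\notin D$ if and only if there are $d\in N$ and $\gamma>0$ with $g(u+d)\le g(u)-\gamma$ for all $g\in\mathcal G$.*

*(b) The set $C$ is nonempty and compact, every $v\in C$ satisfies $h(v)\le L\|v\|$, and $D=T+C$.*

*(c) We have $u\in\operatorname{int}D$ if and only if for every $d\in N\setminus\{0\}$ there is $g\in\mathcal G$ with $g'(u;d)<0$.*

*Proof.* Since $g-h$ is convex, we have
$$g(u+d/2)\le\tfrac12\big(g(u)+g(u+d)\big)-\tfrac14h(d).$$
Together with (R2), this gives (a).

By (a) and the equicontinuity of $\mathcal G$, the set $D$ is closed. The minimizer over $N$ of any $g\in\mathcal G$ is unique and hence lies in $C$. If $v\in N$ and $h(v)>L\|v\|$, then $g(0)<g(v)$ for all $g$, so $v\notin C$. For $\tau\in T$, the function $\xi\mapsto\tau^\top H\xi$ is constant on translates of $N$. Therefore
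$$g(u+\tau+d)-g(u+\tau)=g(u+d)-g(u)\qquad\text{for all }d\in N,\ g\in\mathcal G,$$
and (b) follows.

Suppose that $d\in N\setminus\{0\}$ satisfies $g'(u;d)\ge0$ for all $g$. Then $g(u)\le g(u+sd)$ for all $g$ and all $s>0$. Hence $u+sd\notin D$, and $u\notin\operatorname{int}D$.

Conversely, let $u_j\to u$ with $u_j\notin D$. There are unit vectors $d_j\in N$ and numbers $s_j>0$ with $g(u_j-s_jd_j)\le g(u_j)$ for all $g$. Convexity along $N$ gives $g(u_j+sd_j)\ge g(u_j)$ for all $s>0$. A cluster point $d$ of $(d_j)$ therefore satisfies $g'(u;d)\ge0$ for all $g$. □

## 3 Convergence to the Limit Set

In this section, $p$ is regular, $\varepsilon_j\downarrow0$ and $u_j\to u$. For $p_j\to p$ and $A_j:=Df(p_j)$, Taylor's theorem gives
$$f(p_j+\varepsilon_j\xi)=f(p_j)+\varepsilon_jA_j\xi+\varepsilon_j^2\big(q(\xi)+o(1)\big)\tag{3}$$
uniformly for bounded $\xi$.

### 3.1 Points Outside the Limit Set

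An improvement in the limit problem can be turned into a dominating solution. This requires a correction of order $\varepsilon^2$, which aligns the rims of the two outcome sets.

**Lemma 5.** *If $u\notin D$, then $x_j:=p+\varepsilon_ju_j\notin E^w_{\varepsilon_j}$ for all large $j$.*

*Proof.* Choose $d$ and $\gamma$ according to Lemma 4(a), and put $\Delta(z):=q(u+d+z)-q(u+z)$. Consider a convex combination $\sum_i\alpha_i\mu^i=\lambda$ with $(\mu^i,z^i)\in\Sigma$. With $m=\sum_i\alpha_iPH_{\mu^i}z^i\in M$ we obtain
$$\sum_i\alpha_i(\mu^i)^\top\Delta(z^i)=\psi_m(u+d)-\psi_m(u)\le-\gamma.$$
Thus the compact convex set $\operatorname{conv}\{(\mu,\mu^\top\Delta(z))\mid(\mu,z)\in\Sigma\}$ can be strictly separated from the ray $\{\lambda\}\times[0,\infty)$. The last coefficient of the separating functional is nonzero, since both sets contain a point over $\lambda$. Hence there is $w'$ with $(\mu-\lambda)^\top w'+\mu^\top\Delta(z)<0$ on $\Sigma$. The vector $w:=w'-(\lambda^\top w')e$ then satisfies
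$$\lambda^\top w=0,\qquad\mu^\top(w+\Delta(z))<0\quad\text{for all }(\mu,z)\in\Sigma.\tag{4}$$
By (1), $w=Aa$ for some $a$. The point $y_j:=x_j+\varepsilon_jd+\varepsilon_j^2a$ lies in $X_{\varepsilon_j}\setminus\{x_j\}$ for large $j$.

Assume that the lemma fails. Along a subsequence, there are then $z_j\to z$ in $Z$ with
$$f(y_j+\varepsilon_jz_j)\notin f_{\varepsilon_jZ}(x_j)-\operatorname{int}K.\tag{5}$$
Let $t:=Az$, let $z'$ maximize $h(u+\cdot)$ on $Z_t$, and put
$$\zeta:=w+q(u+d+z)-q(u+z').$$
Then $\lambda^\top\zeta\le\varphi_t(u+d)-\varphi_t(u)<0$.

We claim that $\zeta$ lies in the open convex set $\operatorname{cone}(AZ-t)-\operatorname{int}K$. Otherwise, separation yields $\nu\in\Lambda$ with $\nu^\top\zeta\ge0$ and $z\in F(\nu)$. Since $\nu\ne\lambda$, we can write $\nu=\theta\mu+(1-\theta)\lambda$ with $\mu\in\operatorname{rb}\Lambda$ and $\theta\in(0,1]$. By (2), $(\mu,z)\in\Sigma$ and $z'=z$. Now (4) gives $\mu^\top\zeta<0$, and so $\nu^\top\zeta<0$, a contradiction. Consequently, there are $s\ge0$ and $z''\in Z$ with
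$$\zeta-sA(z''-z')\in-\operatorname{int}K.\tag{6}$$

Next, we choose $z_j'\in Z$ with $Az_j'=Az_j$ and $z_j'\to z'$. If $t\in\operatorname{rb}(AZ)$, then $z'=z$ by (R3), and we take $z_j'=z_j$. If $t\in\operatorname{ri}(AZ)$, we write $Az_j=(1-\theta_j)t+\theta_jA\hat z_j$ with $\hat z_j\in Z$, $\theta_j\in[0,1]$ and $\theta_j\to0$, and we take $z_j'=(1-\theta_j)z'+\theta_j\hat z_j$.

For large $j$, the point $\tilde z_j:=(1-\varepsilon_js)z_j'+\varepsilon_jsz''$ lies in $Z$. By (3),
$$\varepsilon_j^{-2}\big(f(y_j+\varepsilon_jz_j)-f(x_j+\varepsilon_j\tilde z_j)\big)\to\zeta-sA(z''-z').$$
In view of (6), this contradicts (5). □

### 3.2 Points Inside the Limit Set

To prove that a given point is decision robust efficient, we must also exclude competitors at distance $o(\varepsilon)$. These disappear under magnification. The first inequality in the next lemma retains information about their direction.

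**Lemma 6.** *Let $p_j\to p$ be regular points and $x_j:=p_j+\varepsilon_ju_j$. Suppose that the points $y_j=x_j+\varepsilon_j\delta_jd_j\in X_{\varepsilon_j}$, with $\delta_j>0$ and $\|d_j\|=1$, satisfy*
$$f_{\varepsilon_jZ}(y_j)\subseteq f_{\varepsilon_jZ}(x_j)-K.\tag{7}$$
*Then a subsequence of $(\delta_j,d_j)$ converges to some $(\delta,d)$ with $\delta\ge0$, $d\in N$ and*
$$g'(u;-d)\ge0,\qquad g(u+\delta d)\le g(u)\qquad\text{for all }g\in\mathcal G.$$

*Proof.* The weights $\lambda_j$ belonging to $p_j$ converge to $\lambda$, because $\Lambda$ is compact and $\lambda$ is unique. We pass to subsequences without relabeling.

*Step 1: $(\delta_j)$ is bounded.* Since $0\in Z$, we have $y_j\in\Omega$ and $f(y_j)-f(x_j+\varepsilon_jz_j)\in-K$ for some $z_j\in Z$. Compactness of $\Omega$ and strict efficiency of $p$ imply $y_j\to p$.

Put $\varrho_j:=\|y_j-p_j\|$, and suppose that $\varrho_j/\varepsilon_j\to\infty$ and $(y_j-p_j)/\varrho_j\to\xi$. We expand the difference above by (3), with $\varrho_j$ in place of $\varepsilon_j$. Division by $\varrho_j$ gives $A\xi\in-K$, so $\xi\in N$ by (1). Multiplication by $\lambda_j^\top/\varrho_j^2$ gives $h(\xi)\le0$. Since $\|\xi\|=1$, this contradicts (R2). We may thus assume $(\delta_j,d_j)\to(\delta,d)$.

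*Step 2: Difference quotients.* Put $w_j:=A_jd_j/\varepsilon_j$. Integrating $Df$ along a segment, we obtain, uniformly in $z\in Z$,
$$\Delta_j(z):=\frac{f(y_j+\varepsilon_jz)-f(x_j+\varepsilon_jz)}{\varepsilon_j^2\delta_j}=w_j+D^2f(p)\big(u+z+\tfrac\delta2d,\,d\big)+o(1).\tag{8}$$
We use the monotonicity principle of [BF17, Lemma 4.3]. If $\Psi\colon\mathbb R^k\to\mathbb R$ is increasing with respect to $K$ and $z$ maximizes $\Psi(f(x_j+\varepsilon_j\cdot))$ on $Z$, then (7) implies
$$\Psi(f(y_j+\varepsilon_jz))\le\Psi(f(x_j+\varepsilon_jz)).\tag{9}$$
Taking $\Psi(y)=\mu^\top y$, we see from (8) and (9) that $\mu^\top w_j$ is bounded above, uniformly in $j$ and $\mu\in\Lambda$. Moreover, $\lambda_j^\top w_j=0$. If $\|w_j\|\to\infty$, a cluster point of $w_j/\|w_j\|$ would lie in $\lambda^\perp\cap(-K)$, contrary to (1). We may therefore assume $w_j\to w\in\lambda^\perp$. In particular, $d\in N$ and the $\Delta_j$ are uniformly bounded.

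*Step 3: Localization of the worst case.* Fix $\nu\in\operatorname{ri}\Lambda$ and $z^0\in F(\nu)$, and put $t:=Az^0$. We show that there is $z^*\in Z_t$ with
$$h(u+z^*)\ge h(u+z^0),\qquad\nu^\top w+d^\top H_\nu\big(u+z^*+\tfrac\delta2d\big)\le0.\tag{10}$$
Let $\nu_j:=\nu+\lambda_j-\lambda$, $\kappa_j:=(\varepsilon_j+\|A_j-A\|)^{1/2}$ and
$$\Psi_j(y):=\nu_j^\top y-\kappa_j\|y-f(x_j+\varepsilon_jz^0)\|.$$
Since $\nu_j\to\nu\in\operatorname{int}K^*$ and $\kappa_j\to0$, the function $\Psi_j$ is increasing with respect to $K$ for large $j$.

Let $z_j$ maximize $\Psi_j(f(x_j+\varepsilon_j\cdot))$ on $Z$, assume $z_j\to z^*$, and put
$$b_j:=f(x_j+\varepsilon_jz_j)-f(x_j+\varepsilon_jz^0).$$
We have $\nu_j^\top A_j=\nu^\top A+O(\|A_j-A\|)$ and $\nu^\top A(z_j-z^0)\le0$. Comparing $z_j$ with $z^0$ and using (3), we get
$$\kappa_j\|b_j\|\le\nu_j^\top b_j\le O(\varepsilon_j\kappa_j^2).$$
Hence $b_j/\varepsilon_j\to0$, which means $z^*\in Z_t$. If $\nu\ne\lambda$, then $z^*=z^0$ by (2). If $\nu=\lambda$, then
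$$0\le\lambda_j^\top b_j/\varepsilon_j^2\to h(u+z^*)-h(u+z^0).$$
This proves the first part of (10). By (9), $\nu_j^\top\Delta_j(z_j)\le\kappa_j\|\Delta_j(z_j)\|\to0$, and (8) gives the second part.

*Step 4: The functions $\psi_m$.* For $(\mu,z)\in\Sigma$, apply (10) with $z^0=z$ and $\nu=\theta\mu+(1-\theta)\lambda$, and let $\theta\uparrow1$. This gives
$$\mu^\top w+d^\top H_\mu\big(u+z+\tfrac\delta2d\big)\le0.$$
Taking convex combinations whose weight vectors average to $\lambda$, we obtain
$$d^\top Hu+m^\top d+\delta h(d)\le0\qquad\text{for all }m\in M.$$
Both assertions follow for $g=\psi_m$.

*Step 5: The functions $\varphi_t$.* Apply (10) with $\nu=\lambda$ and a maximizer $z^0$ of $h(u+\cdot)$ on $Z_t$. Then $z^*$ is a maximizer as well, and
$$\varphi_t'(u;-d)\ge-d^\top H(u+z^*)\ge\delta h(d)\ge0.$$
Finally, let $z\in Z_t$. By (7), there are $z_j'\in Z$ with $f(y_j+\varepsilon_jz)-f(x_j+\varepsilon_jz_j')\in-K$, and we may assume $z_j'\to z'$. Division by $\varepsilon_j$ and (1) give $z'\in Z_t$. Multiplication by $\lambda_j^\top/\varepsilon_j^2$ gives $h(u+\delta d+z)\le h(u+z')\le\varphi_t(u)$. Thus $\varphi_t(u+\delta d)\le\varphi_t(u)$. □

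We can now prove the main result of this section.

**Theorem 7.** *Let $p$ be regular, $\varepsilon_j\downarrow0$, $u_j\to u$ and $x_j=p+\varepsilon_ju_j$.*

*(a) If $u\notin D$, then $x_j\notin E^w_{\varepsilon_j}$ for all large $j$.*

*(b) If $u\in\operatorname{int}D$, then $x_j\in E^s_{\varepsilon_j}$ for all large $j$. The same holds for $p_j+\varepsilon_ju_j$ if $p_j\to p$ are regular.*

*(c) If $u\in D$, then $\operatorname{dist}(x_j,E_{\varepsilon_j})=o(\varepsilon_j)$.*

*In particular, $(E_\varepsilon-p)/\varepsilon$ and $(E^w_\varepsilon-p)/\varepsilon$ converge to the cylinder $T+C$ in the sense of Painlevé and Kuratowski.*

*Proof.* Part (a) is Lemma 5. If (b) fails, Lemma 6 yields a unit vector $d\in N$ with $g'(u;-d)\ge0$ for all $g\in\mathcal G$. This contradicts Lemma 4(c).

For (c) and large $j$, let $y_j$ minimize $\max_{z\in Z}\lambda^\top f(y+\varepsilon_jz)$ over the nonempty compact set
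$$\{y\in X_{\varepsilon_j}\mid f_{\varepsilon_jZ}(y)\subseteq f_{\varepsilon_jZ}(x_j)-K\}.$$
A point dominating $y_j$ with respect to $K\setminus\{0\}$ would belong to this set and have a strictly smaller value. Hence $y_j\in E_{\varepsilon_j}$. If $\|y_j-x_j\|/\varepsilon_j$ did not tend to $0$, Lemma 6 would apply to a subsequence with $\delta>0$ and give $u\notin D$. □

We call $p$ *surrounded* if there are $\rho,\varepsilon_0>0$ such that $p+\rho\varepsilon\mathbb B\subseteq E^s_\varepsilon$ for all $\varepsilon\in(0,\varepsilon_0)$.

**Corollary 8.** *A regular point is surrounded if and only if $0\in\operatorname{int}D$. On a compact set of surrounded regular points, $\rho$ and $\varepsilon_0$ can be chosen uniformly.*

*Proof.* If $p$ is surrounded, Theorem 7(a) gives $\rho\mathbb B\subseteq D$. Now let $Y$ be a compact set of regular points with $0\in\operatorname{int}D_p$ for all $p\in Y$. If no uniform constants existed, there would be $p_j\to p$ in $Y$, $u_j\to0$ and $\varepsilon_j\downarrow0$ with $p_j+\varepsilon_ju_j\notin E^s_{\varepsilon_j}$. This contradicts Theorem 7(b). □

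## 4 Results for Special Classes of Problems

We first decide which regular points are surrounded, for boxes with $k\ge3$ and for Euclidean balls. Afterwards, we combine the local results into a global formula for strongly convex objectives.

### 4.1 Box Perturbations

Let $Z=[-1,1]^n$, and let $A^1,\dots,A^n$ be the columns of $A$. Given (R1), condition (R3) holds whenever any $k-1$ of these columns are linearly independent. Indeed, for $t\in\operatorname{rb}(AZ)$ we have $Z_t\subseteq F(\mu)$ for some $\mu\in\mathbb R^k$ with $A^\top\mu\ne0$. On $F(\mu)$, only the coordinates with $\mu^\top A^i=0$ vary. There are at most $k-2$ of them, and their columns are independent. Hence $A$ is injective on $F(\mu)$.

**Theorem 9.** *Let $Z=[-1,1]^n$ and $k\ge3$. Then every regular point is surrounded.*

*Proof.* Let $W:=\{z\in Z\mid Az\in\operatorname{rb}(AZ)\}$, so that $W=-W$. Fix an index $i$. Since $\operatorname{rank}A\ge2$, there is $\mu\in\mathbb R^k$ with $A^\top\mu\ne0$ and $\mu^\top A^i=0$. The face $F(\mu)\subseteq W$ contains a segment parallel to the $i$-th coordinate axis. Therefore $W$ spans $\mathbb R^n$.

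Let $d\in N\setminus\{0\}$. By (R2), $Hd\ne0$, so some $z\in W$ satisfies $d^\top Hz<0$. By (R3), $\varphi_{Az}=h(\cdot+z)$, and hence $\varphi_{Az}'(0;d)<0$. Lemma 4(c) and Corollary 8 complete the proof. □

### 4.2 Euclidean Perturbations

Let $Z=\mathbb B$ and let $p$ be regular. Ellipsoids centered at $0$ reduce to this case by a linear change of variables.

The map $B:=PH|_N$ is symmetric and positive definite on $N$. For $Y\subseteq N$, let $\operatorname{Kr}(Y)$ be the Krylov space $\operatorname{span}\{B^ly\mid y\in Y,\ l\ge0\}$, and put
$$V:=\operatorname{Kr}(PHN^\perp).$$
Then $N^\perp\oplus V$ is the smallest $H$-invariant subspace containing $N^\perp=\operatorname{range}A^\top$. Thus $V=N$ is equivalent to
$$\operatorname{rank}\,[A^\top,\ HA^\top,\ \dots,\ H^{n-1}A^\top]=n.\tag{11}$$
This is Kalman's controllability condition for the pair $(H,A^\top)$. Equivalently, no eigenvector of $H$ is orthogonal to all gradients $\nabla f_i(p)$, see [Hau69].

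In this subsection, all functions are restricted to $N$, and we write $\varphi_s$ for $\varphi_{As}$, where $s\in N^\perp\cap\mathbb B$. Given $v\in N$, put $a(s):=Bv+PHs$. Then
$$\varphi_s(v)=h(v+s)+\max\big\{a(s)^\top y+\tfrac12y^\top By\ \big|\ y\in N,\ \|y\|^2\le1-\|s\|^2\big\}.\tag{12}$$
For each maximizer $y$, the vector $a(s)+By$ is a subgradient of $\varphi_s$ at $v$. It is the gradient if the maximizer is unique. Let $U(v)$ be the set of all $s\in N^\perp\cap\mathbb B$ for which this is the case. Limits of maximizers are maximizers, so $s\mapsto\nabla\varphi_s(v)$ is continuous on $U(v)$.

Let $\beta$ be the largest eigenvalue of $B$, and let $P_1$ be the orthogonal projection onto its eigenspace.

**Lemma 10.** *Let $v\in N$.*

*(a) Every $\varphi_s$ has a subgradient at $v$ of the form $\xi_s=R_sa(s)$, where $R_s$ is a positive definite polynomial in $B$. In particular, $\xi_s\in V+\operatorname{Kr}(v)$.*

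*(b) If $P_1a(s)\ne0$, then $s\in U(v)$.*

*(c) If $d\in N$ is orthogonal to $\nabla\varphi_s(v)$ for all $s\in U(v)$, then $d$ is orthogonal to $V+\operatorname{Kr}(v)$.*

*Proof.* For $\|s\|=1$, the only feasible point in (12) is $y=0$, and we take $R_s=I$. For $\|s\|<1$, (12) is a trust region problem. By [MS83], $y$ is a maximizer if and only if
$$\|y\|^2=1-\|s\|^2\quad\text{and}\quad(\sigma I-B)y=a(s)\ \text{ for some }\sigma\ge\beta,$$
and it is the only one if $\sigma>\beta$. The associated subgradient is $\sigma y$.

If $\sigma>\beta$, take $R_s=\sigma(\sigma I-B)^{-1}$. If $\sigma=\beta$, then $P_1a(s)=0$, and $y-2P_1y$ is also a maximizer. Hence $\beta(y-P_1y)$ is a subgradient. It equals $R_sa(s)$, where $R_s$ acts as $\beta/(\beta-\beta')$ on the eigenspace of each eigenvalue $\beta'<\beta$ and as $1$ on that of $\beta$. This proves (a) and (b).

For (c), put $y_\sigma(s):=(\sigma I-B)^{-1}a(s)$, where $\sigma>\beta$ is so large that $\|y_\sigma(0)\|<1$. The set
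$$\{s\in N^\perp\mid\|s\|^2+\|y_\sigma(s)\|^2=1\}$$
meets every open ray from $0$ in $N^\perp$, so its affine hull is $N^\perp$. Each of its points lies in $U(v)$ and satisfies $\nabla\varphi_s(v)=\sigma y_\sigma(s)$. Therefore the affine function $s\mapsto d^\top y_\sigma(s)$ vanishes on $N^\perp$ for all large $\sigma$. Expanding in powers of $1/\sigma$ gives $d^\top B^la(s)=0$ for all $l\ge0$ and $s\in N^\perp$. The choice $s=0$ yields $d\perp\operatorname{Kr}(Bv)=\operatorname{Kr}(v)$, and then $d\perp V$ follows. □

**Theorem 11.** *Let $Z=\mathbb B$ and let $p$ be regular.*

*(a) The point $p$ is surrounded if and only if $V+\operatorname{cone}M=N$. In particular, (11) is sufficient.*

*(b) The set $D$ has nonempty interior if and only if $V+\operatorname{Kr}(m)+\operatorname{span}M=N$ for some $m\in M$.*

*Proof.* We begin with necessity. Let $v\in N\cap\operatorname{int}D$; by Lemma 4(b), such a point exists whenever $\operatorname{int}D\ne\emptyset$. By Lemma 4(c), every $d\in N\setminus\{0\}$ has a negative inner product with one of the subgradients
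$$\xi_s\quad(s\in N^\perp\cap\mathbb B),\qquad Bv+m\quad(m\in M).\tag{13}$$
Hence these vectors generate $N$ as a convex cone. For $v=0$, this gives $V+\operatorname{cone}M=N$.

For general $v$, some nontrivial nonnegative combination of the vectors (13) vanishes. Since $M$ is convex, we can write it as
$$\alpha_0(Bv+m)+\sum_i\alpha_iR_{s_i}(Bv+PHs_i)=0$$
with a single $m\in M$. The matrix $(\alpha_0I+\sum_i\alpha_iR_{s_i})B$ is an invertible polynomial in $B$, so $v\in V+\operatorname{Kr}(m)$. All vectors (13) therefore lie in $V+\operatorname{Kr}(m)+\operatorname{span}M$, and this space equals $N$.

Next, let $V+\operatorname{cone}M=N$, and let $d\in N$ satisfy $g'(0;d)\ge0$ for all $g\in\mathcal G$. We have $U(0)=-U(0)$ and $\nabla\varphi_{-s}(0)=-\nabla\varphi_s(0)$ on this set. Lemma 10(c) thus gives $d\perp V$. Moreover, $m^\top d\ge0$ on $M$, and so $d=0$. By Lemma 4(c) and Corollary 8, this proves (a).

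It remains to prove sufficiency in (b). The condition on $m$ is a full rank condition and hence open. We may therefore assume $m\in\operatorname{ri}M$, and also $P_1m\ne0$ unless $P_1M=\{0\}$. In the latter case, the condition forces $P_1PHN^\perp\ne\{0\}$. For $\eta>0$, let $v$ be the minimizer on $N$ of the strongly convex function
$$\psi_m+\eta\int_{N^\perp\cap\mathbb B}\varphi_s\,ds.$$
As $\eta\to0$, we have $Bv\to-m$. In both cases we can thus fix $\eta$ such that the affine map $s\mapsto P_1a(s)$ is not identically zero. By Lemma 10(b), almost every $s$ lies in $U(v)$. Differentiation under the integral gives
$$Bv+m+\eta\int_{N^\perp\cap\mathbb B}\nabla\varphi_s(v)\,ds=0.\tag{14}$$
In particular, $m\in V+\operatorname{Kr}(v)$ by Lemma 10(a).

Let $d\in N$ satisfy $g'(v;d)\ge0$ for all $g\in\mathcal G$. By (14), $d^\top\nabla\varphi_s(v)=0$ for almost every $s$, and by continuity for every $s\in U(v)$. Lemma 10(c) shows that $d$ is orthogonal to $V+\operatorname{Kr}(v)$, and hence to $\operatorname{Kr}(m)$. For $m'\in M$ we now have $d^\top m'=\psi_{m'}'(v;d)\ge0$, with equality at $m\in\operatorname{ri}M$. Thus $d\perp M$, and so $d=0$. By Lemma 4(c), $v\in\operatorname{int}D$. □

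For two objectives, both criteria become rank conditions.

**Corollary 12.** *Let $k=2$, $Z=\mathbb B$, and let $p$ be regular. Then $p$ is surrounded if and only if (11) holds. If $K=\mathbb R^2_+$, then $\operatorname{int}D\ne\emptyset$ if and only if the vectors*
$$H^l\nabla f_1(p),\qquad H^l\nabla^2f_1(p)\nabla f_1(p)\qquad(0\le l<n)$$
*span $\mathbb R^n$.*

*Proof.* The set $\Sigma$ has two elements, so $M$ is a singleton $\{m\}$. The equality $V+\mathbb R_+m=N$ holds only if $V=N$. This proves the first claim.

For $K=\mathbb R^2_+$, put $\omega:=\nabla f_1(p)/\|\nabla f_1(p)\|$. Then
$$m=P\big(\lambda_1\nabla^2f_1(p)-\lambda_2\nabla^2f_2(p)\big)\omega=2\lambda_1P\nabla^2f_1(p)\omega-PH\omega.\tag{15}$$
Hence $N^\perp\oplus(V+\operatorname{Kr}(m))$ is the smallest $H$-invariant subspace containing $\omega$ and $\nabla^2f_1(p)\omega$. Now apply Theorem 11(b). □

### 4.3 Strongly Convex Objective Functions

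We make the following assumption.

**(SC)** There is $c>0$ with $\nabla^2(\mu^\top f)\succeq cI$ on $\mathbb R^n$ for all $\mu\in\Lambda$, and the minimizer $p(\mu)$ of $\mu^\top f$ over $\mathbb R^n$ lies in $\operatorname{int}\Omega$ for all $\mu\in\Lambda$.

Let $\Lambda^\circ$ be the set of all $\lambda\in\operatorname{ri}\Lambda$ with $\operatorname{rank}Df(p(\lambda))=k-1$, and put
$$E:=p(\Lambda),\qquad E^\circ:=p(\Lambda^\circ),\qquad S:=p(\Lambda\setminus\Lambda^\circ).$$
The points of $E$ are strictly efficient, being unique minimizers of weighted sums. The points of $E^\circ$ also satisfy (R1) and (R2).

We write $r:=n-k+1$, denote the $(k-1)$-dimensional Hausdorff measure by $\mathcal H^{k-1}$, and use $\operatorname{vol}$ for outer Lebesgue measure. In the next lemma, part (a) is essentially known, cf. [HHI+20]. Part (b) uses the common descent direction of [FS00] in the manner of [PD17].

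**Lemma 13.** *Let (SC) hold. Then $E$ is the efficient set of $(\mathcal P)$, and the following statements are true.*

*(a) The map $p(\cdot)$ is $C^1$. The set $E^\circ=E\setminus S$ is a $C^1$ manifold of dimension $k-1$ with tangent spaces $T_p$, and $S$ is compact with $\mathcal H^{k-1}(S)=0$.*

*(b) There is $R>0$ with $E^w_\varepsilon\subseteq E+R\varepsilon\mathbb B$ for all small $\varepsilon$.*

*Proof.* By the implicit function theorem, $p(\cdot)$ is $C^1$ near $\Lambda$. Its derivative at $\lambda$ is $\dot\mu\mapsto-H_\lambda^{-1}A^\top\dot\mu$ on $e^\perp$. Since $\mathbb R^k=e^\perp\oplus\mathbb R\lambda$, the range of this derivative is $H_\lambda^{-1}N^\perp$, which equals $T_p$ for $\lambda\in\Lambda^\circ$. Each point of $E^\circ$ has only one preimage in the compact set $\Lambda$. Hence $p(\cdot)$ embeds $\Lambda^\circ$, and $E^\circ\cap S=\emptyset$. The compact set $\Lambda\setminus\Lambda^\circ$ consists of relative boundary points and critical points, so the area formula gives $\mathcal H^{k-1}(S)=0$.

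For $x\notin E$, every element of the convex set $\{Df(x)^\top\mu\mid\mu\in\Lambda\}$ has norm at least $c\operatorname{dist}(x,E)$. Separation gives a unit vector $d$ with
$$\mu^\top Df(x)d\le-c\operatorname{dist}(x,E)\qquad\text{for all }\mu\in\Lambda.\tag{16}$$
Thus $f(x')\in f(x)-\operatorname{int}K$ for some $x'\in\mathbb R^n$. A minimizer $\bar p$ of any $\mu^\top f$, $\mu\in\Lambda$, on the compact set $\{y\mid f(y)\in f(x')-K\}$ admits no such descent direction and therefore lies in $E$. So every $x\notin E$ satisfies $f(\bar p)\in f(x)-\operatorname{int}K$ for some $\bar p\in E$, and $E$ is the efficient set.

This strict inequality persists under small perturbations. Hence all cluster points of $E^w_\varepsilon$ as $\varepsilon\to0$ lie in $E$, and $E^w_\varepsilon\subseteq\operatorname{int}X_\varepsilon$ for small $\varepsilon$. Let $x\in\operatorname{int}X_\varepsilon$ with $\operatorname{dist}(x,E)>R\varepsilon$. Since $Df$ is Lipschitz on bounded sets, (16) gives $Df(x+\varepsilon z)d\in-\operatorname{int}K$ for all $z\in Z$, provided $R$ is a sufficiently large constant. By compactness of $Z$, for small $s>0$ we get
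$$f(x+sd+\varepsilon z)\in f(x+\varepsilon z)-\operatorname{int}K\qquad\text{for all }z\in Z.$$
Thus $x\notin E^w_\varepsilon$. □

**Theorem 14.** *Let (SC) hold, and let $Z$ and $K$ be semialgebraic. Assume that (R3) holds at $\mathcal H^{k-1}$-almost every point of $E^\circ$, as is the case for strictly convex $Z$. Then, for $G_\varepsilon=[E^w_\varepsilon/E_\varepsilon/E^s_\varepsilon]$,*
$$\lim_{\varepsilon\downarrow0}\frac{\operatorname{vol}_n(G_\varepsilon)}{\varepsilon^{\,n-k+1}}=\Gamma:=\int_{E^\circ}\operatorname{vol}_r(D_p\cap T_p^\perp)\,d\mathcal H^{k-1}(p)<\infty.$$

*Proof.* It suffices to treat $E^w_\varepsilon$ and $E^s_\varepsilon$. Both are Borel sets: the former is closed, and $X_\varepsilon\setminus E^s_\varepsilon$ is the projection of a $\sigma$-compact set.

We use [Fed69, Theorem 3.2.39]. It states that a closed set $W\subseteq\mathbb R^n$ which is a Lipschitz image of a bounded subset of $\mathbb R^{k-1}$ satisfies
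$$\lim_{\rho\downarrow0}\rho^{-r}\operatorname{vol}_n(W+\rho\mathbb B)=b_r\,\mathcal H^{k-1}(W),\tag{17}$$
where $b_r$ is the volume of the $r$-dimensional unit ball. This applies to every compact $W\subseteq E$.

For $\eta>0$, put
$$E^\eta:=\{p\in E\mid\operatorname{dist}(p,S)\ge\eta\},\qquad S^\eta:=\{p\in E\mid\operatorname{dist}(p,S)\le2\eta\}.$$
The spaces $N_p$ form a $C^1$ vector bundle over $E^\circ$, and $T_p\oplus N_p=\mathbb R^n$. Hence $(p,v)\mapsto p+v$ is a $C^1$ diffeomorphism on a neighborhood of $E^\eta\times\{0\}$ in this bundle. Consequently, there is $R'$ such that, for small $\varepsilon$, the tube
$$Y_\varepsilon:=\{p+\varepsilon v\mid p\in E^\eta,\ v\in N_p,\ \|v\|\le R'\}$$
contains $E^{2\eta}+R\varepsilon\mathbb B$. By Lemma 4(b), we may also assume $C_p\subseteq R'\mathbb B$ for all regular $p\in E^\eta$.

Let $J(p)$ be the Jacobian of the orthogonal projection $N_p\to T_p^\perp$. A change of variables gives
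$$\varepsilon^{-r}\operatorname{vol}_n(G_\varepsilon\cap Y_\varepsilon)=\int_{E^\eta}\int_{N_p\cap R'\mathbb B}\mathbf 1_{G_\varepsilon}(p+\varepsilon v)\,\big(J(p)+o(1)\big)\,dv\,d\mathcal H^{k-1}(p)$$
with a uniform error term.

Almost every $p$ is regular. For such $p$, the theorems of Carathéodory and Tarski–Seidenberg show that $M$ and $C_p$ are semialgebraic. Hence the boundary of $C_p$ in $N_p$ is a null set. Off this boundary, Theorem 7(a) and (b) give $\mathbf 1_{G_\varepsilon}(p+\varepsilon v)\to\mathbf 1_{C_p}(v)$. Since $J(p)\operatorname{vol}_r(C_p)=\operatorname{vol}_r(D_p\cap T_p^\perp)$, dominated convergence yields
$$\varepsilon^{-r}\operatorname{vol}_n(G_\varepsilon\cap Y_\varepsilon)\to\int_{E^\eta}\operatorname{vol}_r(D_p\cap T_p^\perp)\,d\mathcal H^{k-1}(p).$$

By Lemma 13(b), $G_\varepsilon\setminus Y_\varepsilon\subseteq S^\eta+R\varepsilon\mathbb B$. By (17), this set contributes at most $b_rR^r\mathcal H^{k-1}(S^\eta)$ to the upper limit. This bound tends to $b_rR^r\mathcal H^{k-1}(S)=0$ as $\eta\downarrow0$, and the formula follows. Finally, Lemma 13(b) and (17) give $\Gamma\le b_rR^r\mathcal H^{k-1}(E)<\infty$. □

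**Corollary 15.** *Let $Z=\mathbb B$ and let $K$ be semialgebraic. Among the functions $f$ satisfying (SC), those with $\Gamma>0$ contain a set that is open and dense with respect to $C^2$ convergence on $\Omega$.*

*Proof.* Fix $\lambda\in\operatorname{ri}\Lambda$. Consider the functions for which $\operatorname{rank}A=k-1$ and (11) hold at $p=p(\lambda)$. These conditions then hold on a relatively open subset of $E^\circ$, so $\Gamma>0$ by Theorem 11(a). They are open in $f$, because $p(\lambda)$ depends continuously on $f$ by strong convexity.

For density, add $A'(x-p)+\frac12\big((x-p)^\top H'(x-p)\big)e$ to $f$, where $\lambda^\top A'=0$ and $H'$ is symmetric. For small $A'$ and $H'$, this preserves (SC) and $p(\lambda)$. We can choose $A'$ such that $A+A'$ has rank $k-1$. We can then choose $H'$ such that $H+H'$ has simple eigenvalues and no eigenvector in $\ker(A+A')$. □

For a box and $k\ge3$, Theorem 9 gives $\Gamma>0$ whenever the assumptions of Theorem 14 hold and $E^\circ\ne\emptyset$.

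## 5 Relationship to Solution Approaches in the Literature

The weighted sum method of [EIS14] minimizes $\max_{z\in Z}\mu^\top f(x+\varepsilon z)$ over $X_\varepsilon$. Examples in [EIS14] and [BF17] show that it can miss robust efficient solutions. In the setting of Theorem 14, with $Z$ symmetric and $\Gamma>0$, it finds only a vanishing fraction of them.

**Proposition 16.** *Let (SC) hold and $Z=-Z$. Then the set of all weighted sum solutions with $\mu\in\Lambda$ has volume $o(\varepsilon^{n-k+1})$.*

*Proof.* Let $x=p(\mu)+\varepsilon u$ be a solution for the weight $\mu$. All estimates below are uniform in $\mu$. Comparing $x$ with $p(\mu)$ and using $0\in Z$, we get $\frac c2\|x-p(\mu)\|^2\le O(\varepsilon^2)$. Thus $u$ is bounded.

Let $h$ be the quadratic Taylor term of $\mu^\top f$ at $p(\mu)$. The same comparison now gives
$$\max_{z\in Z}h(u+z)\le\max_{z\in Z}h(z)+o(1).$$
By symmetry of $Z$, the left side is at least $h(u)+\max_{z\in Z}h(z)$. Hence $u\to0$. All weighted sum solutions therefore lie within $o(\varepsilon)$ of $E$, and (17) proves the claim. □

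For linear objectives, [EKS16, Theorem 28] reduces the robust problem to a deterministic one with the same $k$ objectives. This reduction has no counterpart within the strongly convex class. The efficient set of an unconstrained strongly convex $C^2$ problem on $\mathbb R^n$ with at most $n$ objectives is a $C^1$ image of a set of dimension at most $n-1$, and hence a null set. If $\Gamma>0$, no such problem has $E_\varepsilon$ as its efficient set for small $\varepsilon$.

## 6 Conclusions

Near a regular solution of a $C^2$ problem, the decision robust efficient set is described to first order by a cylinder. Its cross-section depends only on $Z$, $K$ and the first two derivatives of $f$. The cylinder has interior points for boxes with at least three objectives, and for Euclidean balls exactly under the condition of Theorem 11(b). Under the assumptions of Theorem 14, the cross-sections determine the volume of the decision robust efficient set up to $o(\varepsilon^{n-k+1})$.

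Our results do not cover solutions on the boundary of $\Omega$ or points at which (R3) fails. For boxes and two objectives, Theorem 7 and Lemma 4(c) apply, but we have not reduced them to a rank condition. These cases are natural subjects for further research.

## References

[BF17] R. Bokrantz and A. Fredriksson. Necessary and sufficient conditions for Pareto efficiency in robust multiobjective optimization. *European Journal of Operational Research*, 262(2):682–692, 2017.

[EIS14] M. Ehrgott, J. Ide, and A. Schöbel. Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239:17–31, 2014.

[EKS16] G. Eichfelder, C. Krüger, and A. Schöbel. Decision uncertainty in multiobjective optimization. Preprint M 16/06, TU Ilmenau, 2016. Journal version in *Journal of Global Optimization*, 69:485–510, 2017. Numbering refers to the preprint.

[ENR20] G. Eichfelder, J. Niebling, and S. Rocktäschel. An algorithmic approach to multiobjective optimization with decision uncertainty. *Journal of Global Optimization*, 77:3–25, 2020.

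[Fed69] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[FS00] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.

[Hau69] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31:443–448, 1969.

[HHI+20] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto. Topology of Pareto sets of strongly convex problems. *SIAM Journal on Optimization*, 30(3):2659–2686, 2020.

[Hil01] C. Hillermeier. *Nonlinear Multiobjective Optimization*. Birkhäuser, 2001.

[LP09] A. S. Lewis and C. H. J. Pang. Lipschitz behavior of the robust regularization. *SIAM Journal on Control and Optimization*, 48(5):3080–3105, 2009.

[MS83] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3):553–572, 1983.

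[Pan10] C. H. J. Pang. First order dependence on uncertainty sets in robust optimization. Preprint, Optimization Online, 2010.

[PD17] S. Peitz and M. Dellnitz. Gradient-based multiobjective optimization with uncertainties. arXiv:1612.03815, 2017.

## Appendix A An Example with Two Quadratic Objectives

The following example shows that a line segment can thicken to a set of any dimension $n$.

**Example 17.** Let $K=\mathbb R^2_+$, $e=(1,1)^\top$, $Z=\mathbb B$, $\Omega=[-2,2]^n$ and
$$f_1(x)=\frac12\sum_{i=1}^ni\,(x_i-1)^2,\qquad f_2(x)=\frac12\sum_{i=1}^ni\,(x_i+1)^2.$$
The efficient set is the segment $E=\{s(1,\dots,1)^\top\mid|s|\le1\}$, and its points with $|s|<1$ are regular. At these points, $H=\operatorname{diag}(1,\dots,n)$, and both gradients are nonzero multiples of $(1,2,\dots,n)^\top$. No eigenvector of $H$ is orthogonal to this vector, so (11) holds. By Theorem 11 and Corollary 8, for every compact $Y\subseteq\operatorname{ri}E$ there is $\rho>0$ with $Y+\rho\varepsilon\mathbb B\subseteq E^s_\varepsilon$ for all small $\varepsilon$.

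For $n=2$, we can compute $\Gamma$. Here $\omega=-(1,2)^\top/\sqrt5$, and $N$ is spanned by $b=(2,-1)^\top/\sqrt5$. We have $b^\top Hb=6/5$ and $b^\top H\omega=2/5$. For $|s|\le1$, the function $\varphi_{s\omega}$ is therefore minimized on $N$ at $-sb/3$. By (15), $\psi_m$ is minimized at $-(\lambda_1-\lambda_2)b/3$. Since $N$ is a line, $C$ is the convex hull of these minimizers, i.e.,
$$C=\big[-\tfrac13,\tfrac13\big]\,b.$$
The projection of $N$ onto $T^\perp$ has Jacobian $3/\sqrt{10}$, and $E$ has length $2\sqrt2$. Theorem 14 gives
$$\operatorname{vol}_2(E_\varepsilon)=\frac4{\sqrt5}\,\varepsilon+o(\varepsilon).$$
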